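# Dimension-Free Eigenvalue Bounds for Additive and Interaction Models with Log-Smooth Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimation and inference in high-dimensional additive models rest on a nonlinear restricted eigenvalue condition that has been verified for few dependent designs. We derive it from a one-sided curvature bound. Suppose that the covariates, after transformation to standard normal marginals, have a positive $C^2$ density $e^{-V}$ with $\nabla^2V\preceq LI$. Then $\operatorname{Var}\{\sum_jf_j(X_j)\}\ge L^{-1}\sum_j\operatorname{Var}f_j(X_j)$ in every dimension. Every nondegenerate Gaussian design attains this constant. The proof decorrelates all coordinates at once and computes the joint covariance of the resulting weights.

We then treat interactions of any fixed order $d$. Suppose that $\|\nabla^2V\|_{\rm op}\le L$ with $L\ge1$, and that the $d$-dimensional marginals are within a constant factor of well-conditioned log-concave densities. Then, for every function with interactions of order at most $d$, the squared norms of the order-$d$ components sum to at most $CL^d$ times the variance. The constant $C$ is free of the dimension, and the power of $L$ is optimal. Neither result needs joint log-concavity or weak dependence. When $V$ is also strongly convex, the whole hierarchical decomposition up to order $d$ satisfies two-sided bounds that depend only on $d$ and the condition number.

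*Keywords:* High dimension; Decorrelation; Restricted eigenvalue; Concurvity; Functional ANOVA.

# 1 Introduction

An additive model is useful because its components can be studied one at a time. With dependent covariates this is possible only if the components cannot nearly cancel. We consider the model

$$y=F(X)+\epsilon,\qquad F(X)=\sum_{|S|\le d}g_S(X_S),\tag{1}$$

where $X\in\mathbb R^p$, $\mathbf E(\epsilon\mid X)=0$, $S$ ranges over subsets of $\{1,\dots,p\}$, and each $g_S(X_S)$ is square integrable. The additive model is the case $d=1$. There, absence of cancellation means that

$$c_0\sum_{j=1}^p\operatorname{Var}f_j(X_j)\le\operatorname{Var}\Big(\sum_{j=1}^pf_j(X_j)\Big)\quad\text{for all square-integrable }f_1,\dots,f_p.\tag{2}$$

For linear $f_j$, the best $c_0$ is the smallest eigenvalue of the correlation matrix. For general $f_j$, the correlation matrix does not control $c_0$. The high-dimensional literature therefore assumes (2), or a version restricted to a cone [10, 17, 19, 23, 24]. Two uses of the assumption motivate this paper.

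**Inference for exposure effects.** The decorrelated local linear (DLL) estimator of Guo and Zhang [11] gives confidence intervals for $f_1'(x_0)$. It requires an initial fit of the other components, and the guarantee for that fit relies on a restricted form of (2). To verify it, [11] takes the covariates to be pairwise Gaussian.

**Interpretation of fitted components.** A small prediction error need not imply accurate components. Inequality (2) supplies this implication for additive models. Interaction models need a corresponding inequality for overlapping groups of variables.

## 1.1 Results and Contributions

Write the density of $X$ as $e^{-V}$. We show that curvature bounds on $V$, together with conditions on low-dimensional marginals, prevent cancellation in every dimension.

1. **Additive models.** If the marginals are standard normal, $V$ is $C^2$ and $\nabla^2V\preceq LI$, then (2) holds with $c_0=1/L$. This constant is exact for Gaussian designs. Theorem 1 also covers other marginals that satisfy a Poincaré inequality.

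2. **Interactions of any fixed order.** If $\|\nabla^2V\|_{\rm op}\le L$ with $L\ge1$, and the $d$-dimensional marginals are comparable to well-conditioned log-concave densities, then the order-$d$ components satisfy the analogue of (2) with a constant of order $L^{-d}$ (Theorem 2). This order is optimal. The theorem covers smooth Markov random fields of bounded degree on the cube, at any fixed interaction strength.

3. **The full decomposition.** If $aI\preceq\nabla^2V\preceq bI$ with $a>0$, then $\mathbf EF^2$ is equivalent to the sum of the squared norms of all components of $F$. The constants depend only on $d$ and $b/a$ (Theorem 3).

The starting point is the decorrelation idea of [11]. A decorrelated weight for one covariate detects its component and annihilates all others. We construct such a weight for every covariate. The cross-covariances of these weights are averages of entries of $\nabla^2V$, and this gives (2). For interactions we add a second device: up to a bounded change of density, any fixed number of coordinates of a well-conditioned log-concave vector contain independent Gaussian noise.

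## 1.2 Literature Review and Comparison

Stone [21, 22] proved inequalities of this kind for densities bounded above and below on a cube, with constants that deteriorate exponentially in the number of components. Ferrere, Gamboa and Loubes [9] obtain dimension-free constants in (2) when the bounds on the *joint* density are uniform in $p$. That requirement typically fails even for a Markov chain.

The closest lower bound is due to Guo and Zhang [12]. Using Hermite expansions, they show that the best $c_0$ for a pairwise Gaussian vector is the smallest eigenvalue of its correlation matrix. Theorem 1 recovers this constant for jointly Gaussian vectors and extends it to a nonparametric class. It does not contain their result for pairwise Gaussian vectors without a smooth joint density.

Under $aI\preceq\nabla^2V\preceq bI$, *upper* bounds on the variance are known. Arnese and Lacker [1] bound the variance of an additive function by $b/a$ times the sum of the component variances. An Efron–Stein inequality with the same constant follows from the work of Ascolani, Lavenant and Zanella [2]. Theorem 1 gives the opposite inequality for additive functions, with constant $a/b$.

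For interactions we use the hierarchically orthogonal decomposition of [15, 22]. Its existence has been studied under an angle condition [16] and under bounded joint densities [8]. Approximate orthogonality is known for measures very close to a product in a local spectral sense [13]. We know of no published result giving the dimension-free lower bounds of Theorems 1–3.

Several of our tools are classical. Variance lower bounds by integration by parts appear in [5], and identity (10) below underlies the Helffer–Sjöstrand representation [14]. We also use sup-convolution [18], conditioning on a noisy observation as in stochastic localization [7], and random restrictions from Boolean analysis [20].

## 1.3 Paper Organization and Notations

Section 2 constructs the weights. Sections 3 and 4 state the results for additive and interaction models. Section 5 gives statistical consequences, and Section 6 concludes. Theorem 1 is proved in Section 7, and the remaining proofs are in Appendix A.

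**Notations.** We write $\|g\|=(\mathbf Eg^2)^{1/2}$ and use $|\cdot|$ for Euclidean norms and cardinalities. The space $L^2(W)$ consists of the square-integrable functions of $W$. The vector $X_{-j}$ omits coordinate $j$, and $\pi_S$ is the density of $X_S$. For $0<a\le b$, let $\mathcal C(a,b)$ be the class of densities $e^{-V}$, on Euclidean spaces of any dimension, with $V\in C^2$ and $aI\preceq\nabla^2V\preceq bI$. Two densities are *within a factor $K$* if their ratio lies in $[1/K,K]$.

# 2 Decorrelation in Additive Models

## 2.1 Decorrelated Local Linear Weights: A Review

Let $K_h(x)=h^{-1}\mathbf 1(|x-x_0|\le h)$. The DLL estimator uses the weight $\{X_1-x_0-e(X_{-1})\}K_h(X_1)$, with $e$ chosen so that the weight has mean zero given $X_{-1}$. If $X_1=\gamma^\top X_{-1}+\delta$ with an independent $\delta\sim N(0,\sigma_2^2)$, then [11] approximates $e$ by $h^2(\gamma^\top X_{-1}-x_0)/(3\sigma_2^2)$.

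There is a differential version of this construction. For a compactly supported function $u_j$ of one variable, define

$$D_j=-u_j'(X_j)+u_j(X_j)\,\partial_jV(X).\tag{3}$$

To see the connection, take $u_1(x)=\{h^2-(x-x_0)^2\}_+/(2h)$, so that $-u_1'=(x-x_0)K_h$. In the second term of (3), replace $u_1$ by its window average $h^2K_h/3$ and evaluate $\partial_1V$ at $x_1=x_0$. The result is the approximate DLL weight. The advantage of (3) is that the joint covariance of $D_1,\dots,D_p$ has a closed form.

## 2.2 Joint Decorrelation

We impose the following condition on the design.

**(A1)** $X$ has a positive $C^2$ density $e^{-V}$ on a product $I_1\times\dots\times I_p$ of open intervals, and its marginal densities $\pi_j$ are $C^2$. For some $\Lambda\ge0$, the function $U(x)=V(x)+\sum_j\log\pi_j(x_j)$ satisfies $\nabla^2U\preceq\Lambda I$.

The function $U$ vanishes for independent covariates, so $\Lambda$ measures the curvature created by dependence. No lower bound on $\nabla^2U$ is required.

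**Proposition 1** *Suppose that (A1) holds. Let $u_j\in C_c^2(I_j)$, $g_j=-(u_j\pi_j)'/\pi_j$ and $u=(u_j(X_j))_{j\le p}$. Then the weights (3) are square integrable and satisfy*

$$\mathbf E(D_j\mid X_{-j})=0,\qquad\mathbf E(D_j\mid X_j)=g_j(X_j),\tag{4}$$

$$\Big\|\sum_jD_j\Big\|^2=\sum_j\|g_j\|^2+\mathbf E\big[u^\top\nabla^2U(X)\,u\big]\le\sum_j\big(\|g_j\|^2+\Lambda\|u_j\|^2\big).\tag{5}$$

Thus $D_j$ acts on the $j$th component as the univariate weight $g_j$ would, and it removes every function of the other covariates. Inequality (5) bounds the cost of doing this for all coordinates together.

# 3 Theory for Additive Models

Our second condition concerns only univariate marginals.

**(A2)** For some $C_P<\infty$, every $j$ and every bounded $C^1$ function $\psi$ on $I_j$ satisfy $\operatorname{Var}\psi(X_j)\le C_P\,\mathbf E\psi'(X_j)^2$.

**Theorem 1** *Under (A1) and (A2), inequality (2) holds with $c_0=1/(1+\Lambda C_P)$.*

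Inequality (2) is preserved by coordinatewise transformations. It therefore suffices to check the conditions on any convenient scale, such as the normal scores.

**Corollary 1** *Suppose that $X$ has a positive $C^2$ density $e^{-V}$ on a product of open intervals, that its marginal densities are $C^2$, and that $\nabla^2V\preceq LI$ for some $L>0$.*

*(a) If $-(\log\pi_j)''\ge a$ for all $j$, where $0<a\le L$, then (2) holds with $c_0=a/L$. In particular, $c_0=1/L$ for standard normal marginals.*

*(b) If the marginals are log-concave with variance at most one, then (2) holds with $c_0=1/(1+12L)$.*

For a Gaussian vector with nonsingular correlation matrix $\Sigma$, part (a) gives $c_0=\lambda_{\min}(\Sigma)$. Linear functions attain this value, so the constant cannot be improved.

# 4 Theory for Interaction Models

## 4.1 Conditions

The terms in (1) are not unique, so we use the standard normalization. Let $H_\emptyset$ be the constants, and for $S\neq\emptyset$ let

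$$H_S=\{f\in L^2(X_S):\ \mathbf E(f\mid X_{S\setminus j})=0\text{ for all }j\in S\}.$$

A *hierarchical expansion* of $F$ is a representation

$$F=\sum_{|S|\le d}f_S,\qquad f_S\in H_S.\tag{6}$$

For independent covariates this is the orthogonal Hoeffding decomposition. In general, orthogonality is guaranteed only for nested index sets.

Fix $L\ge1$ and $\kappa\ge3$.

**(B1)** For some latent variable $W$, the conditional law of $X$ given $W$ almost surely belongs to $\mathcal C(L,\kappa L)$.

**(B2)** For each $S$ with $|S|=d$, the density $\pi_S$ is within a factor $\kappa$ of a member of $\mathcal C(1/\kappa,\kappa)$.

The law of $W$ is unrestricted. In particular, **(B1) holds whenever $V\in C^2(\mathbb R^p)$ and $\|\nabla^2V\|_{\rm op}\le L$.** To see this, let $W=X+(2L)^{-1/2}\zeta$ with an independent standard normal vector $\zeta$. Up to a constant, the negative log-density of $X$ given $W$ is $V(x)+L|x-W|^2$. Its Hessian lies between $LI$ and $3LI$.

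## 4.2 Stability of the Components

**Theorem 2** *Let $1\le d\le p$ and suppose that (B1) and (B2) hold. Then every $F$ of the form (1) has a unique expansion (6), and*

$$\sum_{|S|=d}\|f_S\|^2\le C\,L^d\operatorname{Var}F,\tag{7}$$

*where $C$ depends only on $d$ and $\kappa$.*

The lower-order terms of $F$ are arbitrary nuisance functions in (7). Under strong convexity they are controlled as well.

**Theorem 3** *Suppose that the law of $X$ belongs to $\mathcal C(a,b)$. Then every $F$ of the form (1) has a unique expansion (6), and*

$$A^{-1}\sum_{|S|\le d}\|f_S\|^2\le\|F\|^2\le A\sum_{|S|\le d}\|f_S\|^2,\tag{8}$$

*where $A$ depends only on $d$ and $b/a$.*

Since $\mathbf E\operatorname{Var}(F\mid X_{-j})\le\|\sum_{S\ni j}f_S\|^2$, Theorem 3 also reverses the Efron–Stein inequality for functions of order at most $d$:
$$\sum_j\mathbf E\operatorname{Var}(F\mid X_{-j})\le dA^2\operatorname{Var}F.$$

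*Example 1: Gaussian copulas.* Let $X$ be Gaussian with unit variances and $\lambda_{\min}(\Sigma)\ge\lambda>0$. Then (B1) and (B2) hold with $L=1/\lambda$ and $\kappa=\max(3,d,1/\lambda)$. No bound on the largest eigenvalue is needed.

*Example 2: Non-Gaussian exposure models.* Let $X_1=\gamma^\top X_{-1}+\delta$, where $\delta$ and $X_{-1}$ are independent with laws in $\mathcal C(a,b)$. The map $(\delta,X_{-1})\mapsto X$ and its inverse have norm at most $t=1+|\gamma|$. Hence the law of $X$ is in $\mathcal C(a/t^2,bt^2)$. Theorem 3 applies, and (2) holds with $c_0=a/(bt^4)$. The vector $\gamma$ may be dense.

*Example 3: Markov random fields.* Let $X$ have density proportional to $e^{-Q}$ on $[0,1]^p$, where $Q$ is $C^2$, $\max_j|\partial_jQ|\le M$ and $\|\nabla^2Q\|_{\rm op}\le M$. This includes pairwise fields of bounded degree whose potentials have uniformly bounded first and second derivatives. Put $X_j=\Phi(Z_j)$, with $\Phi$ the standard normal distribution function. The negative log-density of $Z$ is $Q(\Phi(z))+|z|^2/2$ up to a constant, and its Hessian has norm at most $1+M$. Its $d$-dimensional marginals are within a factor $e^{Md}$ of the standard normal density. Theorem 2 therefore applies for every $M$, with no high-temperature condition.

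## 4.3 Sharpness

**Proposition 2**

*(a) There are designs satisfying (B1) and (B2) with $\kappa=3$ for which the best constant in (7) is at least $c_dL^d$, where $c_d>0$ depends only on $d$.*

*(b) Under (B1) and (B2) alone, the components of order below $d$ cannot be added to the left side of (7), even for $d=2$.*

*(c) There are log-concave designs with identity covariance for which the best $c_0$ in (2) is $O(1/p)$.*

*(d) The best $c_0$ can also be $O(1/p)$ for uncorrelated covariates on $[0,1]^p$ such that the density of each $X_j$ given $X_{-j}$ lies in $[e^{-1},e]$ and every entry of $\nabla^2V$ is uniformly bounded.*

Part (d) shows that overlap for each coordinate separately does not imply (2), and that the operator bound on the Hessian cannot be replaced by an entrywise one.

# 5 Consequences for High-dimensional Additive Models

## 5.1 Restricted Eigenvalues and Component Recovery

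**Corollary 2** *Suppose that (A1) and (A2) hold, and let $c_0=1/(1+\Lambda C_P)$. Let $F=\sum_jf_j$ and $\widehat F=\sum_j\widehat f_j$ have centered, square-integrable components. Then*

*(a) $c_0\sum_{j\in\mathcal S}\|f_j\|^2\le\|F\|^2$ for every index set $\mathcal S$;*

*(b) $\sum_j\|\widehat f_j-f_j\|^2\le c_0^{-1}\|\widehat F-F\|^2$;*

*(c) $\sum_j\|\mathbf E(F\mid X_j)\|^2\ge c_0\|F\|^2$.*

Part (a) verifies condition (37) of [11] at every sparsity level, without a cone restriction. It also verifies Assumptions 2 and 5 of [10]. The other hypotheses of those papers, concerning smoothness, marginal densities, sample size and the exposure model, are still required for their conclusions.

By part (c), population backfitting with uniformly random coordinate updates contracts the expected squared error by at least the factor $1-c_0/p$ per update. Applied to $\widehat F-F$, Theorem 2 extends part (b) to the order-$d$ components, and Theorem 3 extends it to all components.

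## 5.2 Joint Estimation of Exposure Effects with a Known Design

When the design is known, the weights estimate all $p$ exposure effects together. Let $k$ be a compactly supported $C^2$ probability density. Choose $x_{0j}$ and $h$ so that $k_j(x)=h^{-1}k((x-x_{0j})/h)$ is supported in $I_j$. Define $D_j$ by (3) with $u_j=k_j/\pi_j$. Given i.i.d. observations $(X^{(i)},y_i)$ and an initial additive fit $\widehat F$, set

$$\theta_j=\int k_jf_j',\qquad\widehat\theta_j=\int k_j\widehat f_j'+\frac1n\sum_{i=1}^nD_j(X^{(i)})\{y_i-\widehat F(X^{(i)})\}.$$

We regard $\widehat F$ as fixed, as it is after conditioning on a separate training sample.

**Corollary 3** *Suppose that (A1) holds, that $F$ and $\widehat F$ are additive with square-integrable $C^1$ components, and that $\mathbf E[\{y-\widehat F(X)\}^2\mid X]\le\sigma^2$. Then $\mathbf E\widehat\theta=\theta$ and*

$$\operatorname{Cov}(\widehat\theta)\preceq\frac{\sigma^2}{n}\operatorname{diag}\Big(\int\frac{k_j'^2+\Lambda k_j^2}{\pi_j}\Big)_{j\le p}.\tag{9}$$

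The term in $k_j'^2$ is the variance of a univariate kernel derivative estimator at noise level $\sigma^2$. The other term has relative order $\Lambda h^2$. The bound covers every contrast of the smoothed derivatives $\theta_j$, with no restriction on $p$ or on sparsity.

# 6 Conclusion and Discussion

The eigenvalue condition of additive regression follows from an upper bound on curvature and a condition on univariate marginals. For interactions of fixed order, a two-sided curvature bound and a condition on $d$-dimensional marginals control the highest-order components. Strong convexity gives control of the whole decomposition.

Theorems 1–3 concern population norms. Passing to empirical norms still requires sample size conditions such as those of [24]. We have not optimized the dependence of the constants on $d$. We also do not know whether a one-sided Hessian bound can replace (B1) when $d\ge2$.

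# 7 Analysis of Joint Decorrelation: Proof of Theorem 1

Let $q=e^{-V}$ and $\partial_j^*u=-\partial_j(uq)/q=-\partial_ju+u\,\partial_jV$. Then $\partial_j\partial_k^*v=\partial_k^*\partial_jv+v\,\partial_j\partial_kV$. Suppose that $u,v$ are $C^2$, that $u$ has compact support in $x_j$, and that $v$ has compact support in $x_k$. Two integrations by parts give

$$\int(\partial_j^*u)(\partial_k^*v)\,q=\int\big(\partial_ku\,\partial_jv+uv\,\partial_j\partial_kV\big)\,q.\tag{10}$$

The integrals are over $(x_j,x_k)$, or over $x_j$ if $j=k$, with the other coordinates fixed.

**Proof of Proposition 1.** Put $V_j=-\log\pi_j$ and $M=\Lambda I-\nabla^2U\succeq0$. Since $D_j=\partial_j^*u_j$ and $\partial_j^2V=V_j''+\Lambda-M_{jj}$, identity (10) gives

$$\mathbf E[D_j^2+M_{jj}u_j^2\mid X_{-j}]=\mathbf E[u_j'^2+(V_j''+\Lambda)u_j^2\mid X_{-j}].$$

The right side is bounded, so $D_j^2$ and $M_{jj}u_j^2$ are integrable. Because $|M_{jk}|\le(M_{jj}M_{kk})^{1/2}$, each $M_{jk}u_ju_k$ is integrable too. We may therefore integrate (10) over the remaining coordinates and sum over $j,k$:

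$$\Big\|\sum_jD_j\Big\|^2=\sum_j\mathbf E[u_j'^2+V_j''u_j^2]+\mathbf E[u^\top\nabla^2U\,u].$$

By (10) for the density $\pi_j$, the $j$th term of the first sum equals $\|g_j\|^2$. This proves (5).

The first identity in (4) follows from $\int\partial_j(u_jq)\,dx_j=0$. For $\psi\in C_c^1(I_j)$, integration by parts gives $\mathbf E[D_j\psi]=\mathbf E[u_j\psi']=\mathbf E[g_j\psi]$. This proves the second. ∎

**Proof of Theorem 1.** Let $g_j\in C_c^\infty(I_j)$ have mean zero under $\pi_j$. Such functions are dense among the centered elements of $L^2(X_j)$. Define
$$u_j(x)=-\pi_j(x)^{-1}\int_{\inf I_j}^xg_j\pi_j.$$
Then $u_j\in C_c^2(I_j)$ and $g_j=-(u_j\pi_j)'/\pi_j$. If $\psi_j'=u_j$, condition (A2) gives

$$\|u_j\|^2=\operatorname{Cov}(g_j,\psi_j)\le C_P^{1/2}\|g_j\|\,\|u_j\|.$$

Hence $\|u_j\|^2\le C_P\|g_j\|^2$. For $F=\sum_jf_j$ with centered components, (4) and (5) yield

$$\sum_j\mathbf E[f_jg_j]=\mathbf E\Big[F\sum_jD_j\Big]\le\|F\|\Big\{(1+\Lambda C_P)\sum_j\|g_j\|^2\Big\}^{1/2}.$$

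Letting $g_j\to f_j$ in $L^2$ completes the proof. ∎

# References

[1] M. Arnese and D. Lacker. Approximate independence of typical marginals of high-dimensional probability measures. arXiv:2611.07460, 2026.

[2] F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.

[3] S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 27, 1999.

[4] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

[5] T. Cacoullos. On upper and lower bounds for the variance of a function of a random variable. *Ann. Probab.*, 10, 1982.

[6] D. Cordero-Erausquelin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214, 2004.

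[7] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

[8] B. Ferrere, N. Bousquet, F. Gamboa and J.-M. Loubes. A structural characterization of generalized functional ANOVA. arXiv:2605.18422, 2026.

[9] B. Ferrere, F. Gamboa and J.-M. Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212, 2026.

[10] K. Gregory, E. Mammen and M. Wahl. Optimal estimation of sparse high-dimensional additive models. arXiv:1603.07632, 2016.

[11] Z. Guo and C.-H. Zhang. Local inference in additive models with decorrelated local linear estimator. arXiv:1907.12732, version of July 2019.

[12] Z. Guo and C.-H. Zhang. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. arXiv:1904.12897.

[13] T. Gur, N. Lifshitz and S. Liu. Hypercontractivity on high dimensional expanders. *STOC*, 2022.

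[14] B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.*, 74, 1994.

[15] G. Hooker. Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. *J. Comput. Graph. Statist.*, 16, 2007.

[16] M. Il Idrissi, N. Bousquet, F. Gamboa, B. Iooss and J.-M. Loubes. Hoeffding decomposition of black-box models with dependent inputs. arXiv:2310.06567, 2023.

[17] V. Koltchinskii and M. Yuan. Sparsity in multiple kernel learning. *Ann. Statist.*, 38, 2010.

[18] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

[19] L. Meier, S. van de Geer and P. Bühlmann. High-dimensional additive modeling. *Ann. Statist.*, 37, 2009.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] C. Stone. Additive regression and other nonparametric models. *Ann. Statist.*, 13, 1985.

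[22] C. Stone. The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.*, 22, 1994.

[23] T. Suzuki and M. Sugiyama. Fast learning rate of multiple kernel learning: trade-off between sparsity and smoothness. *Ann. Statist.*, 41, 2013.

[24] Z. Tan and C.-H. Zhang. Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.*, 47, 2019.

# A Proof

Section A.1 collects four lemmas. Theorem 3 is proved in Section A.2 and is then used to prove Theorem 2 in Section A.3. Section A.4 contains the remaining proofs.

## A.1 Preliminary Analysis

The class $\mathcal C(a,b)$ is closed under conditioning on coordinates. It is also closed under taking marginals. Indeed, a marginal density is $C^2$ by dominated convergence. The lower Hessian bound follows from Prékopa's theorem applied to $e^{-V+a|x_S|^2/2}$. The upper bound follows from
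$$-\nabla^2\log\pi_S=\mathbf E(\nabla_S^2V\mid X_S)-\operatorname{Cov}(\nabla_SV\mid X_S).$$
Thus Corollary 1(a) gives (2) with $c_0=a/b$ throughout the class. Every member satisfies the Poincaré inequality with constant $1/a$ [4]. Every member also has sub-Gaussian tails, so polynomials are dense in its $L^2$ space.

For $g\in L^2(W,X_S)$, define

$$[g]_{S\mid W}=\inf\Big\{\Big\|g-\sum_{j\in S}h_j\Big\|:\ h_j\in L^2(W,X_{S\setminus j})\Big\},$$

so that $[g]_{\emptyset\mid W}=\|g\|$. When $W$ is absent we write $[g]_S$. This is the norm of the projection of $g$ onto $H_S$. If two laws are within a factor $K$, then so are the corresponding squared brackets.

**Lemma 1** *Suppose that, for almost every value of $W$, the conditional law of $X$ satisfies*

$$\sum_{|S|=m}[g_S]_S^2\le A\Big\|\sum_{|S|\le m}g_S\Big\|^2\quad\text{for all }g_S\in L^2(X_S).\tag{11}$$

*Then $\sum_{|S|=m}[g_S]_{S\mid W}^2\le A\|\sum_{|S|\le m}g_S\|^2$ for all $g_S\in L^2(W,X_S)$.*

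*Proof.* Let $G=\sum_{|S|\le m}g_S$. For $|S|=m$, let $r_S$ be the residual of $g_S$ after projection onto the closure of $\sum_{j\in S}L^2(W,X_{S\setminus j})$. Then $\mathbf E[g_Sr_S]=\|r_S\|^2=[g_S]_{S\mid W}^2$. For almost every $w$, the function $r_S(w,\cdot)$ belongs to the space $H_S$ of the conditional law. Hence (11) gives

$$\sum_{|S|=m}\mathbf E(g_Sr_S\mid W)\le\{A\,\mathbf E(G^2\mid W)\}^{1/2}\Big\{\sum_{|S|=m}\mathbf E(r_S^2\mid W)\Big\}^{1/2}.$$

Take expectations and apply the Cauchy–Schwarz inequality. ∎

**Lemma 2** *If the law of $X$ is in $\mathcal C(a,b)$ and $f_S\in H_S$, then*
$$\Big\|\sum_{|S|=m}f_S\Big\|^2\le m!\,(b/a)^m\sum_{|S|=m}\|f_S\|^2.$$
*Consequently, the upper bound in (8) holds with constant $\sum_{m\le d}m!\,(b/a)^m$.*

*Proof.* We first give a short derivation of the Efron–Stein inequality of [2],

$$\operatorname{Var}G\le\frac ba\sum_j\mathbf E\operatorname{Var}(G\mid X_{-j}).\tag{12}$$

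For $\psi\in C_c^\infty(\mathbb R^p)$, let $T_j=\partial_j^*\partial_j\psi$ and $T=\sum_jT_j$. By (10),

$$\sum_j\|T_j\|^2\le\sum_j\|\partial_j^2\psi\|^2+b\,\mathbf E|\nabla\psi|^2\le\frac ba\Big(\sum_{j,k}\|\partial_j\partial_k\psi\|^2+a\,\mathbf E|\nabla\psi|^2\Big)\le\frac ba\|T\|^2.$$

Since $\mathbf E(T_j\mid X_{-j})=0$, we have $\mathbf E[GT]=\sum_j\mathbf E[\{G-\mathbf E(G\mid X_{-j})\}T_j]$. The functions $T=-\Delta\psi+\nabla V\cdot\nabla\psi$ are dense among the centered elements of $L^2(X)$ [6]. Thus (12) follows from the Cauchy–Schwarz inequality.

Now use induction on $m$, the case $m=0$ being trivial. For $m\ge1$, the function $G=\sum_{|S|=m}f_S$ is centered, so (12) gives
$$\|G\|^2\le\frac ba\sum_j\Big\|\sum_{S\ni j}f_S\Big\|^2.$$
Given $X_j$, each $f_S$ with $S\ni j$ belongs to the space $H_{S\setminus j}$ of the conditional law. Apply the induction hypothesis to that law, and note that each $S$ is counted $m$ times. The last assertion follows from the Cauchy–Schwarz inequality over the orders $m\le d$. ∎

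**Lemma 3** *Suppose that the law of $(W,X_S)$ is in $\mathcal C(a,b)$. For every polynomial $g$ in these variables and every $j\in S$,*

$$[g]_{S\mid W}\le a^{-1/2}\,[\partial_jg]_{S\setminus j\mid W,X_j}.$$

*Consequently, $[g]_{S\mid W}\le a^{-|S|/2}\|(\prod_{j\in S}\partial_j)g\|$.*

*Proof.* For $k\in S\setminus j$, let $h_k$ be a polynomial that does not involve $x_k$. It has a polynomial antiderivative $\bar h_k$ in $x_j$ with the same property. Apply the Poincaré inequality in $X_j$, conditionally on the other variables. It shows that $g-\sum_k\bar h_k$ is within distance $a^{-1/2}\|\partial_jg-\sum_kh_k\|$ of $L^2(W,X_{S\setminus j})$. Taking the infimum over the $h_k$ gives the first claim, and iteration gives the second. ∎

The next lemma extracts independent noise from a set of coordinates.

**Lemma 4** *Let the law of $X$ be in $\mathcal C(a,b)$, let $J$ be a set of coordinates, and let $0<\tau^2\le1/(2b)$. There is a vector $\widetilde X$ with law in $\mathcal C(a,2b)$ that has the following property. Adding independent $N(0,\tau^2)$ variables to its coordinates in $J$ produces a density within a factor $2^{|J|/2}$ of the density of $X$.*

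*Proof.* Write $x=(w,z)$ with $w=x_J$, and let $\Pi$ be the coordinate projection onto $J$. Define

$$\widetilde V(\xi,z)=\max_w\{V(w,z)-|w-\xi|^2/(2\tau^2)\}.$$

The objective is strongly concave in $w$. Its unique maximizer is characterized by $(\xi,z)=\Psi(w,z)$, where $\Psi(x)=x-\tau^2\Pi\nabla V(x)$. Hence $\Psi$ is a bijection.

With $B=\nabla^2V$, the Jacobian of $\Psi$ is $(B^{-1}-\tau^2\Pi)B$. The first factor has eigenvalues in $[1/(2b),1/a]$, so $\Psi$ is a $C^1$ diffeomorphism. The envelope theorem gives $(\nabla\widetilde V)\circ\Psi=\nabla V$. Differentiating, we obtain
$$(\nabla^2\widetilde V)\circ\Psi=(B^{-1}-\tau^2\Pi)^{-1}.$$
Thus the density proportional to $e^{-\widetilde V}$ belongs to $\mathcal C(a,2b)$. Let $\widetilde X$ have this density.

For fixed $(w,z)$, consider $\xi\mapsto\widetilde V(\xi,z)+|w-\xi|^2/(2\tau^2)$. This function is at least $V(w,z)$, with equality when $(\xi,z)=\Psi(w,z)$. Its Hessian lies between $\tau^{-2}I$ and $2\tau^{-2}I$. Therefore

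$$(\pi\tau^2)^{|J|/2}e^{-V(w,z)}\le\int e^{-\widetilde V(\xi,z)-|w-\xi|^2/(2\tau^2)}\,d\xi\le(2\pi\tau^2)^{|J|/2}e^{-V(w,z)}.$$

Normalizing proves the claim. ∎

## A.2 Proof of Theorem 3

Let $\mathsf P_d$ be the following statement: for every law in $\mathcal C(a,b)$ and all $f_S\in H_S$,
$$\sum_{|S|\le d}\|f_S\|^2\le C\Big\|\sum_{|S|\le d}f_S\Big\|^2.$$
In this section, $C$ denotes constants depending only on $d$ and $b/a$. Statement $\mathsf P_0$ is trivial, and $\mathsf P_1$ follows from Corollary 1(a).

We first note that $\mathsf P_{d-1}$ implies

$$L^2(X_S)=\sum_{T\subseteq S}H_T\quad\text{for }|S|\le d.\tag{13}$$

Indeed, by induction on $|S|$, the space $\sum_{j\in S}L^2(X_{S\setminus j})$ equals $\sum_{T\subsetneq S}H_T$. It is closed by $\mathsf P_{d-1}$, and its orthogonal complement in $L^2(X_S)$ is $H_S$.

By (13), a sum $\sum_{|S|\le m}g_S$ with $m\le d$ has a hierarchical expansion in which $\|f_S\|=[g_S]_S$ for $|S|=m$. In particular, $\mathsf P_m$ implies (11). Statement $\mathsf P_d$ also implies uniqueness of the expansion. In view of Lemma 2, it remains to deduce $\mathsf P_d$ from $\mathsf P_{d-1}$ for $d\ge2$.

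The main step shows that interactions involving one covariate cannot be imitated by any function of the others.

**Lemma 5** *Assume $\mathsf P_{d-1}$ with $d\ge2$, and let the law of $X$ be in $\mathcal C(a,b)$. Let $G=\sum_{|T|\le d-1}g_T(X_1,X_T)$, where $T\subseteq\{2,\dots,p\}$ and each term is square integrable. Then*

$$\sum_{|T|=d-1}[g_T]_{\{1\}\cup T}^2\le C\,\mathbf E\operatorname{Var}(G\mid X_{-1}).$$

*Proof.* By continuity, we may take the $g_T$ to be polynomials. Both sides are built from squared distances to subspaces, so they change by bounded factors under a bounded change of density. By Lemma 4, we may therefore assume that $X_1=\xi+\tau\zeta$. Here $\tau^2=1/(2b)$, the law of $(\xi,X_{-1})$ is in $\mathcal C(a,2b)$, and $\zeta$ is an independent standard normal variable.

Let $\widetilde g_T(\xi,X_T)=\mathbf E_\zeta\,g_T(\xi+\tau\zeta,X_T)$ and $\widetilde G=\sum_T\widetilde g_T$. Since $\widetilde G=\mathbf E(G\mid\xi,X_{-1})$,

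$$\eta^2:=\|G-\widetilde G\|^2\le\mathbf E\operatorname{Var}(G\mid X_{-1}).$$

Gaussian integration by parts gives $\partial_\xi\widetilde G=\tau^{-1}\mathbf E_\zeta[\zeta(G-\widetilde G)]$, so $\|\partial_\xi\widetilde G\|\le\eta/\tau$. Given $\xi$, this derivative has order at most $d-1$ in $X_{-1}$. Lemma 3, followed by Lemma 1 with $W=\xi$, yields

$$\sum_{|T|=d-1}[\widetilde g_T]_{\{\xi\}\cup T}^2\le\frac1a\sum_{|T|=d-1}[\partial_\xi\widetilde g_T]_{T\mid\xi}^2\le\frac{C\eta^2}{a\tau^2}\le C\eta^2.$$

For $|T|=d-1$, apply (13) to the law of $(\xi,X_{-1})$ and write

$$\widetilde g_T=r_T+b_T(X_T)+\sum_{k\in T}c_{T,k}(\xi,X_{T\setminus k}),\qquad r_T\in H_{\{\xi\}\cup T}.$$

We have just shown that $\sum_T\|r_T\|^2\le C\eta^2$. By Lemma 2, the function $G^\circ=G-\widetilde G+\sum_Tr_T$ satisfies $\|G^\circ\|\le C\eta$.

Now condition on $X_1$. The conditional law of $(\xi,X_{-1})$ is in $\mathcal C(a,4b)$. As a function of these variables, $G^\circ$ has order at most $d-1$. For $|T|=d-1$ with $T\subseteq\{2,\dots,p\}$, its term indexed by $T$ is $g_T-b_T$. All its other terms either involve $\xi$ or have lower order. Lemma 1 with $W=X_1$ gives

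$$\sum_{|T|=d-1}[g_T-b_T]_{T\mid X_1}^2\le C\eta^2.$$

Finally, $[g_T]_{\{1\}\cup T}\le[g_T-b_T]_{T\mid X_1}$, because $b_T$ does not involve $X_1$. ∎

We can now prove $\mathsf P_d$. Let $F=\sum_{|S|\le d}f_S$ with $f_S\in H_S$, and put
$$N=\sum_{|S|\le d}\|f_S\|^2,\qquad N_d=\sum_{|S|=d}\|f_S\|^2.$$
Applying $\mathsf P_{d-1}$ to $F-\sum_{|S|=d}f_S$ and using Lemma 2 gives

$$N\le C(\|F\|^2+N_d).\tag{14}$$

Fix a set $R$ of coordinates. Write $F=F_0+F_1+F_2$ according to whether $|S\cap R|$ is zero, one, or at least two. Then $F_1=\sum_{j\in R}G_j$, where $G_j=\sum_{S\cap R=\{j\}}f_S$. Given $X_{R^c}$, the function $F_0$ is constant and $F_1$ is additive. Lemma 5 and inequality (2) for the conditional law give

$$\begin{aligned}\sum_{|S|=d,\ |S\cap R|=1}\|f_S\|^2&\le C\sum_{j\in R}\mathbf E\operatorname{Var}(G_j\mid X_{-j})\le C\sum_{j\in R}\mathbf E\operatorname{Var}(G_j\mid X_{R^c})\\&\le C\,\mathbf E\operatorname{Var}(F_1\mid X_{R^c})\le C\|F-F_2\|^2\\&\le C\|F\|^2+C\sum_{|S\cap R|\ge2}\|f_S\|^2,\end{aligned}$$

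where the last step uses Lemma 2.

Let $R$ contain each coordinate independently with probability $t\le1/2$. A set of size $d$ meets $R$ exactly once with probability at least $2^{-d}t$. A set of size at most $d$ meets $R$ twice or more with probability at most $d^2t^2$. Averaging over $R$ and using (14), we obtain

$$tN_d\le C\|F\|^2+Ct^2N_d,$$

with $C\ge1$ independent of $t$. The choice $t=1/(2C)$ gives $N_d\le4C^2\|F\|^2$. Together with (14), this proves $\mathsf P_d$. ∎

## A.3 Proof of Theorem 2

In this section, $c$ and $C$ are positive constants depending only on $d$ and $\kappa$. By (B1), Theorem 3 applies conditionally on $W$. Lemma 1, applied to $F-\mathbf EF$, gives

$$\sum_{|S|=d}[g_S]_{S\mid W}^2\le C\operatorname{Var}F.\tag{15}$$

The next lemma removes the conditioning.

**Lemma 6** *Under (B1) and (B2), $[g]_S^2\le CL^d\,[g]_{S\mid W}^2$ for every $|S|=d$ and $g\in L^2(X_S)$.*

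*Proof.* By (B2) and continuity, we may take $g$ to be a polynomial. Set $\tau^2=1/(2\kappa L)$, and let $\phi_\tau$ be the $N(0,\tau^2I_d)$ density. Let $\nu_W$ be the conditional density of $X_S$, and let $\pi^0$ be the comparison density in (B2).

Apply Lemma 4 to all $d$ coordinates of each of these densities. This gives $\widetilde\nu_W\in\mathcal C(L,\tau^{-2})$ and $\mu^0\in\mathcal C(1/\kappa,2\kappa)$ such that $\widetilde\nu_W*\phi_\tau$ and $\mu^0*\phi_\tau$ are within a factor $2^{d/2}$ of $\nu_W$ and $\pi^0$, respectively. The construction is measurable in $W$, since the maximum in Lemma 4 can be taken as a supremum over rational points. Put $\mu=\mathbf E\widetilde\nu_W$. Then $\mu*\phi_\tau$ and $\mu^0*\phi_\tau$ are within a factor $K=2^d\kappa$.

*Step 1: $\mu\ge c\,\mu^0$.* Let $r=\mu/\mu^0$. Each $\widetilde\nu_W(\xi)e^{|\xi|^2/(2\tau^2)}$ is log-convex, and Hölder's inequality shows that mixtures preserve log-convexity. Since $\mu^0$ is log-concave,

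$$\xi\mapsto\log r(\xi)+|\xi|^2/(2\tau^2)\quad\text{is convex}.\tag{16}$$

Fix $\xi_0$ and put $x=\xi_0-\tau^2\nabla\log\mu^0(\xi_0)$. The probability density $m(\xi)\propto\mu^0(\xi)\phi_\tau(x-\xi)$ has mode $\xi_0$ and belongs to $\mathcal C(\tau^{-2},2\tau^{-2})$. Therefore

$$2^{-d/2}\phi_{\tau/\sqrt2}(t)\le m(\xi_0+t)\le2^{d/2}\phi_\tau(t).$$

Moreover, $\int rm=(\mu*\phi_\tau)(x)/(\mu^0*\phi_\tau)(x)$ lies in $[1/K,K]$.

By (16) and Jensen's inequality, $\int r(\xi_0+t)\phi_{\tau/\sqrt2}(t)\,dt\ge e^{-d/4}r(\xi_0)$. Since $\xi_0$ was arbitrary, $r\le K_1:=2^{d/2}e^{d/4}K$ everywhere.

Next apply (16) at the midpoint of $\xi_0$ and $\xi_0+2t$. This gives $r(\xi_0+t)\le\{K_1r(\xi_0)\}^{1/2}e^{|t|^2/(2\tau^2)}$. Taking the geometric mean with the bound $r\le K_1$, we get

$$r(\xi_0+t)\le K_1^{3/4}r(\xi_0)^{1/4}e^{|t|^2/(4\tau^2)}.$$

Integration against $m$ yields $1/K\le2^dK_1^{3/4}r(\xi_0)^{1/4}$, so $r(\xi_0)\ge c$.

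*Step 2: reduction to independent noise.* Let $\zeta\sim N(0,I_d)$, and let $P_j$ denote expectation over $\zeta_j$. Define

$$\Gamma(\xi,\zeta)=\prod_{j\in S}(I-P_j)\,g(\xi+\tau\zeta).$$

For fixed $\xi$, the operator $\prod_j(I-P_j)$ is an orthogonal projection that annihilates every function omitting some $\zeta_j$. Hence, for all $h_j\in L^2(W,X_{S\setminus j})$,

$$\Big\|g-\sum_jh_j\Big\|^2\ge2^{-d/2}\,\mathbf E\int\Big(g-\sum_jh_j(W,\cdot)\Big)^2(\widetilde\nu_W*\phi_\tau)\ge2^{-d/2}\int\mathbf E_\zeta\Gamma^2\,\mu(\xi)\,d\xi.$$

By Step 1,

$$\eta^2:=\int\mathbf E_\zeta\Gamma^2\,\mu^0(\xi)\,d\xi\le C\,[g]_{S\mid W}^2.\tag{17}$$

*Step 3: the dependence on $L$.* Let $\xi\sim\mu^0$ be independent of $\zeta$, and put $X'=\xi+\tau\zeta$. The law of $(\xi,\zeta)$ is in $\mathcal C(1/\kappa,2\kappa)$. We use primes for brackets in the variables $X'$ under this law. Decompose

$$g(X')=\sum_{J\subseteq S}g^J,\qquad g^J=\prod_{j\in J}P_j\prod_{j\in S\setminus J}(I-P_j)\,g(\xi+\tau\zeta).$$

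Each $g^J$ is a polynomial in $(\xi,\zeta_{S\setminus J})$. Gaussian integration by parts gives

$$\Big(\prod_{j\in J}\partial_{\xi_j}\Big)g^J=\tau^{-|J|}\Big(\prod_{j\in J}P_j\Big)\Big[\Gamma\prod_{j\in J}\zeta_j\Big],$$

and the right side has norm at most $\tau^{-|J|}\eta$.

Apply Lemma 3 in the variables $\xi_J$, with conditioning variables $(\xi_{S\setminus J},\zeta_{S\setminus J})$. It shows that the distance from $g^J$ to $\sum_{j\in J}L^2(\xi_{S\setminus j},\zeta_{S\setminus J})$ is at most $(\sqrt\kappa/\tau)^{|J|}\eta$. The $j$th space in this sum is contained in $L^2(X'_{S\setminus j},\zeta)$. Summing over $J$ gives

$$[g]'_{S\mid\zeta}\le(1+\sqrt\kappa/\tau)^d\,\eta\le CL^{d/2}\eta.\tag{18}$$

Since $\tau\le1$, the map $(\xi,\zeta)\mapsto(X',\zeta)$ and its inverse have norm at most two. Hence the law of $(X',\zeta)$ is in $\mathcal C(1/(4\kappa),8\kappa)$, whatever the value of $L$. Apply Theorem 3 to this vector with order $2d$. By (13), subtracting elements of $L^2(X'_{S\setminus j},\zeta)$ from $g(X')$ does not change its component indexed by the coordinates of $X'$. That component has norm $[g]'_S$, so
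$$[g]'_S\le C\,[g]'_{S\mid\zeta}.$$

Finally, the density of $X'$ is within a factor $2^{d/2}\kappa$ of $\pi_S$, so $[g]_S\le C[g]'_S$. Combining these bounds with (17) and (18) proves the lemma. ∎

To complete the proof of Theorem 2, note that (B2) passes to marginals of every smaller order. For $|S|\le d$, the space $\sum_{j\in S}L^2(X_{S\setminus j})$ is closed under the comparison law, as shown in Section A.2. The two norms are equivalent, so it is also closed under $\pi_S$. Thus (13) holds, and $F$ has an expansion (6) with $\|f_S\|=[g_S]_S$ for $|S|=d$. Inequality (7) now follows from (15) and Lemma 6.

For uniqueness, suppose that $\sum_{|S|\le d}f_S=0$ with $f_S\in H_S$. Apply (15) and Lemma 6 with $g_S=f_S$, successively at the orders $d,d-1,\dots,1$. Every $f_S$ must vanish. ∎

## A.4 Proof of Proposition 2 and Corollaries 1–3

**Proof of Proposition 2.** (a) Let $p\ge2d$, $v=p^{-1/2}(1,\dots,1)^\top$ and $X\sim N(0,I-(1-1/L)vv^\top)$. The precision matrix has norm $L$, and every $d$-dimensional marginal is in $\mathcal C(1,2)$. Thus (B1) and (B2) hold with $\kappa=3$.

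The function $F=(v^\top X)^d$ has variance at most $(2d-1)!!\,L^{-d}$. Its terms of order $d$ are $g_S=d!\,p^{-d/2}\prod_{j\in S}X_j$. We can write $X_S=\xi+2^{-1/2}\zeta$ with $\zeta$ standard normal and independent of $\xi$. The variable $\prod_{j\in S}\zeta_j$ has norm one and is orthogonal to every $L^2(X_{S\setminus j})$. Hence $[\prod_{j\in S}X_j]_S\ge2^{-d/2}$, and

$$\sum_{|S|=d}\|f_S\|^2\ge\binom pd(d!)^2(2p)^{-d}\ge d!\,4^{-d}.$$

(b) Let $p$ be even and $X_j=\zeta_0+\sigma_j\zeta_j$, with independent standard normal $\zeta_0,\dots,\zeta_p$. Take $(\sigma_j^2,a_j)=(1,p^{-1/2})$ for $j\le p/2$ and $(\sigma_j^2,a_j)=(2,-p^{-1/2})$ otherwise. Conditions (B1) and (B2) hold with $d=2$, $L=1$ and $\kappa=4$. Since $\sum_ja_j=0$, the function

$$F=\sum_{j<k}a_ja_kX_jX_k=\tfrac12\Big(\sum_ja_jX_j\Big)^2-\tfrac12\sum_ja_j^2X_j^2$$

has variance bounded uniformly in $p$.

Let $Z_j$ be the standardized $X_j$, and let $\rho_{jk}$ be the correlation of $X_j$ and $X_k$. Then $X_jX_k=Z_jZ_k/\rho_{jk}$. Computing conditional means shows that $X_jX_k-(Z_j^2+Z_k^2)/(1+\rho_{jk}^2)$ belongs to $H_{\{j,k\}}$ after centering. The main effects of $F$ are therefore

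$$f_{\{j\}}=(Z_j^2-1)\sum_{k\ne j}\frac{a_ja_k}{1+\rho_{jk}^2}.$$

For $j\le p/2$, the sum tends to $\frac12(\frac45-\frac67)\ne0$. Thus $\sum_j\|f_{\{j\}}\|^2\to\infty$.

(c) Let $X$ be uniform on the Euclidean ball of radius $\sqrt{p+2}$, which has identity covariance. Direct calculation gives $\operatorname{Var}|X|^2=4p/(p+4)$ and $\operatorname{Var}X_j^2=(2p+2)/(p+4)$. Hence $c_0\le2/(p+1)$.

(d) Let $f(x)=(2x-1)^2-1/3$ and $T=\sum_jf(X_j)$. Give $X$ the density proportional to $\exp(-\sqrt{1+T^2})$ on $[0,1]^p$. The range of $f$ has length one, so the conditional densities lie in $[e^{-1},e]$. In particular, $\operatorname{Var}f(X_j)$ is bounded away from zero. The Hessian entries are uniformly bounded, and the symmetries $x_j\mapsto1-x_j$ make the covariates uncorrelated.

Under the uniform law, the Berry–Esseen theorem bounds the probability that $T$ lies in any unit interval by $C/\sqrt p$. For a sufficiently large constant $C_0$ and all large $p$, it also gives $\mathbf P(|T|\le C_0)\ge c/\sqrt p$. Hence $\mathbf ET^2=O(1)$ under the tilted law, and $c_0=O(1/p)$. ∎

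**Proof of Corollary 1.** In (a), conditions (A1) and (A2) hold with $\Lambda=L-a$ and $C_P=1/a$ [4]. For standard normal marginals we necessarily have $L\ge1$: the function $\pi_j(x)e^{Lx^2/2}$ is a mixture of log-convex functions and is therefore log-convex. In (b), take $\Lambda=L$. A log-concave law on the line has Poincaré constant at most twelve times its variance [3], so we may take $C_P=12$. ∎

**Proof of Corollary 2.** Parts (a) and (b) follow directly from (2). For (c),

$$\|F\|^2=\sum_j\mathbf E[f_j\,\mathbf E(F\mid X_j)]\le c_0^{-1/2}\|F\|\Big(\sum_j\|\mathbf E(F\mid X_j)\|^2\Big)^{1/2}.\qquad∎$$

**Proof of Corollary 3.** Here $g_j=-k_j'/\pi_j$. By (4),
$$\mathbf E[D_j\{y-\widehat F(X)\}]=-\int k_j'(f_j-\widehat f_j)=\int k_j(f_j'-\widehat f_j'),$$
so $\widehat\theta$ is unbiased. For $v\in\mathbb R^p$, the moment condition gives $n\operatorname{Var}(v^\top\widehat\theta)\le\sigma^2\|\sum_jv_jD_j\|^2$. Applying (5) to the functions $v_ju_j$ proves (9). ∎
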